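# Optimal Max-min-affine Networks for Lipschitz and Smooth Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many maximum and minimum operations are needed to assemble an approximation from affine pieces when intermediate results may be reused. The slopes of the pieces certify the Lipschitz constant of such a network. We show that, in fixed dimension, this certificate is almost free. If the slopes may exceed the Lipschitz constant of the target by any fixed margin, then Boolean circuits for the target convert into a network of accuracy $\epsilon$, at the cost of a constant factor and $O(1/\epsilon)$ further nodes. For smoothness $r\ge1$ in dimension $d\ge2$, the best worst-case error with $k$ nodes has exact order $(k\ln k)^{-r/d}+k^{-1}$, while max-min-affine functions with $k$ terms cannot improve on $k^{-\min\{r,2\}/d}$. The construction yields a polynomial-time regression estimator that has the minimax rate in the intrinsic dimension and the smallest possible order of size. We also find the exact price of a vanishing margin for the Euclidean norm. In high dimension, inflating the Lipschitz constant by $O(d)$ makes the conversion polynomial, while no factor below $3$ does.

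## 1 Introduction

This paper studies piecewise-linear representations for approximation and nonparametric regression. Let $\mathcal U\doteq[0,1)^d$, and consider $n$ independent and identically distributed samples

$$Y_i=f_*(X_i)+\xi_i,\qquad X_i\in\mathcal X\subseteq\mathcal U,\qquad \mathbb E[\xi_i|X_i]=0,\qquad \mathbb E[\xi_i^2|X_i]\le\sigma^2. \tag{1}$$

The nonempty set $\mathcal X$ has intrinsic dimension $d_*>0$, meaning that $O(\epsilon^{-d_*})$ balls of radius $\epsilon$ cover it for all $\epsilon\in(0,1]$. We write $\|\cdot\|$ for the Euclidean norm.

Balázs (2026) estimates a $\lambda$-Lipschitz $f_*$ by a maximum of cones centered on a cover of the data, a finite form of the extension formula of McShane (1934). Polyhedral cones give a max-min-affine function, that is, a maximum of minima of affine functions (Ovchinnikov, 2002). Section 5 of that paper obtains uniform error $O(k^{-1/d_*})$ with $k$ such cones of slope $\sqrt d\lambda$. For functions with a Lipschitz gradient on a convex domain, it obtains $O(k^{-2/d_*})$ with related classes.

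The Lipschitz constant of a max-min-affine function $g$ is easy to control. If the slopes of its pieces lie in a set $\mathcal W$, then

$$g(x)-g(y)\le\sup_{w\in\mathcal W}w^\top(x-y)\qquad\text{for all }x,y\in\mathbb R^d. \tag{2}$$

Since (2) is preserved by every maximum and minimum, there is no reason to stop at two levels. We call a *network* a sequence of nodes, each being either an affine function (a *leaf*) or the maximum or minimum of two earlier nodes. The last node is the output. Let $\mathcal L_k(\mathcal W)$ be the class of outputs of networks with at most $k$ nodes and with slopes in $\mathcal W$. We ask what approximation rate this class has.

A network never adds two nodes, and its value is always that of one of its leaves. Each of its superlevel sets is computed by a monotone Boolean circuit, and such circuits can be far weaker than general ones (Tardos, 1988). Nevertheless, Theorem 1 shows that networks simulate general circuits with constant overhead, plus $O(1/\epsilon)$ nodes. The reason is that, when the cones are slightly steeper than the target, only a bounded number of them at each scale reach a given point of its graph. These cones can be followed from coarse to fine scales without negation. Theorem 2 derives the exact approximation rate. For example, $\|x\|^2$ needs $\Omega(\epsilon^{-d/2})$ terms with two levels, but only $\Theta(1/\epsilon)$ nodes in a network, in every fixed dimension $d\ge2$.

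Networks of this type are special GroupSort networks whose hidden linear maps only copy values. For Lipschitz-constrained GroupSort networks, Anil et al. (2019) proved universality and Tanielian et al. (2021) gave size bounds. González-Sanz et al. (2026) recently obtained Hölder regression rates that are minimax up to a logarithmic factor, with a Lipschitz bound independent of $n$. We obtain the rate without a logarithmic loss, without hidden weights, and with a certified constant arbitrarily close to that of the target. For ReLU networks, the use of higher smoothness and logarithmic gains are well known (Yarotsky, 2017; Shen et al., 2022), but those constructions rely on additions and provide no certificate like (2).

The closest idea in circuit complexity is the theorem of Berkowitz (1982) that negation is nearly useless for slice functions. Our coarse-to-fine search resembles the navigating nets of Krauthgamer and Lee (2004). To our knowledge, its implementation by maxima and minima, and the resulting rates, are new.

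Except in Section 5.2, the dimension and all parameters of the problem class are fixed and absorbed by the asymptotic notation.

## 2 The Proposed Algorithm

Fix a finite set $\mathcal W\subset\mathbb R^d$, and define $\psi(v)\doteq\min_{w\in\mathcal W}w^\top v$ and $\Lambda\doteq\max_{w\in\mathcal W}\|w\|$. A function $f:\mathcal U\to[-M,M]$ has *margin* $\eta>0$ with *tolerance* $\delta\ge0$ if

$$f(x)-f(y)\ge\psi(x-y)+\eta\|x-y\|-\delta\qquad\text{for all }x,y\in\mathcal U. \tag{3}$$

The tolerance is zero unless stated. There are two main examples.

- If $f$ is $\lambda$-Lipschitz, take $\mathcal W$ on the sphere of radius $\lambda+2\eta$, with convex hull containing the ball of radius $\lambda+\eta$. Every network with these slopes is $(\lambda+2\eta)$-Lipschitz.
- If $f$ is $C^1$ with partial derivatives in $[\eta,\lambda]$, take $\mathcal W=\{0,\lambda+\eta\}^d$. Every network with these slopes is monotone, as in Sill (1997).

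Let $\mathcal G_i\doteq2^{-i}\mathbb Z^d\cap\mathcal U$. For $x\in\mathcal U$, let $[x]_i\in\mathcal G_i$ keep the first $i$ binary digits of each coordinate. These $di$ digits form the *address* of the grid point. The *children* of $c\in\mathcal G_{i-1}$ are the points $c+2^{-i}e$ with $e\in\{0,1\}^d$. Set

$$A\doteq\lceil2\Lambda\sqrt d\rceil+1,\qquad \rho\doteq(A+7)/\eta,\qquad R\doteq2\rho+\sqrt d,\qquad q\doteq\lfloor2\rho\rfloor+1 .$$

The *color* of $c\in\mathcal G_i$ is $2^ic\bmod q\in\{0,\ldots,q-1\}^d$. We call $c$ *near* if its distance from $\mathcal X$ is at most $R2^{-i}$.

The input of the algorithm is a sequence of Boolean circuits $B_0,\ldots,B_m$, built from NOT gates and binary AND and OR gates. Circuit $B_i$ has $S_i$ gates. It maps the address of $c\in\mathcal G_i$ to a multiple of $2^{-i}$, written with $i+O(1)$ bits, such that

$$|B_i(c)-f(c)|\le2^{-i}\qquad\text{for all near }c\in\mathcal G_i. \tag{4}$$

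### 2.1 Cone Tracking

Write $h\doteq2^{-i}$. For $w\in\mathcal W$, an additional $O((i+1)^2)$ gates compute a multiple of $h$ within $2h$ of $w^\top c$. Subtracting it from $B_i(c)+(A+3)h$ gives $\beta_{i,w}(c)\in h\mathbb Z$ such that

$$Ah\le\beta_{i,w}(c)-f(c)+w^\top c\le(A+6)h\qquad\text{for all near }c\in\mathcal G_i. \tag{5}$$

Fix a power of two $H>M+\Lambda\sqrt d+A+6$. We reduce $\beta_{i,w}(c)$ modulo $2H$ into $[-H,H)$, which changes nothing at near points. Define the cones

$$\kappa_{i,c}(x)\doteq\min_{w\in\mathcal W}\big\{w^\top x+\beta_{i,w}(c)\big\}.$$

Also fix one leaf $\bot(x)\doteq w^\top x-H$ with $w\in\mathcal W$, and note that $\bot<f$ on $\mathcal U$.

For a point $x$ and a threshold $t$, a node is *on* if its value at $x$ is at least $t$, and *off* otherwise. Maximum and minimum act on these states as OR and AND. We use three building blocks, whose wiring does not depend on $x$ or $t$.

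- **Dual-rail copy.** A pair of nodes represents the bit $1$ if it is (on, off), and $0$ if it is (off, on). NOT swaps the pair. AND takes the minimum of the first nodes and the maximum of the second nodes, and OR does the opposite. This standard device copies a Boolean circuit with at most two nodes per gate.
- **Selector.** Place the leaves $w^\top x+b$, $b\in h\mathbb Z\cap[-H,H)$, at the bottom of a binary tree indexed by the digits of $b$. A branching with subtrees $v_0,v_1$, controlled by a pair $(u_1,u_0)$, computes $\max\{\min\{u_0,v_0\},\min\{u_1,v_1\}\}$. If the control pairs represent $\beta$, then the root is on exactly when $w^\top x+\beta\ge t$. A selector has $O(2^i)$ nodes.
- **Register.** A register of level $i$ consists of a flag node and $di$ pairs. It *holds* $c\in\mathcal G_i$ if the flag is on and the pairs represent the address of $c$. It is *empty* if all its nodes are off.

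**Algorithm 1 (cone tracking).** There is one register for each level and color.

1. At level $0$, the flag of color $0$ is $\kappa_{0,0}$, and the other flags are $\bot$.
2. For $i=1,\ldots,m$, form a *candidate* register for every color $\chi$ and every $e\in\{0,1\}^d$. Let $z$ be the flag of register $(i-1,\chi)$, and use $(z,\bot)$ and $(\bot,z)$ for the constant bits $1$ and $0$.
   - Append the digits $e$ to the address pairs of this register.
   - For each $w\in\mathcal W$, apply a dual-rail copy of $\beta_{i,w}$ to the extended address. Its output controls a selector with slope $w$ and root $s_w$.
   - The flag of the candidate is $z'\doteq\min\{z,\min_ws_w\}$. Its address nodes are the minima of $z'$ with the nodes of the extended address.

   Register $(i,\chi')$ is the nodewise maximum of the candidates with $2\chi+e\equiv\chi'\pmod q$.
3. Return the maximum $g$ of the flags of level $m$.

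### 2.2 Theoretical Guarantees of Cone Tracking

**Theorem 1.** *Let $f:\mathcal U\to[-M,M]$ have margin $\eta$ with tolerance $2^{-m}$, and let $B_0,\ldots,B_m$ satisfy (4). Then Algorithm 1 returns $g\in\mathcal L_k(\mathcal W)$ with*

$$0\le g-f\le(A+7)2^{-m}\ \text{ on }\mathcal X,\qquad k=O\Big(2^m+\sum_{i=0}^mS_i\Big).$$

*Proof.* See Section 3.2. ∎

For $r\ge1$, let $\mathcal H^r_M$ be the class of functions $f:\mathcal U\to[-M,M]$ with the following property. On every dyadic cube $Q=c+2^{-j}\mathcal U$, with $j\ge0$ and $c\in\mathcal G_j$, some polynomial $P_Q$ of degree less than $r$ satisfies $|f-P_Q|\le M2^{-jr}$. By Taylor's theorem, every Hölder ball of order $r$ lies in such a class. The case $r=1$ covers Lipschitz functions, and $r=2$ covers functions with a Lipschitz gradient.

**Theorem 2.** *(a) Let $f\in\mathcal H^r_M$ have margin $\eta$ with tolerance $\epsilon\in(0,1/2]$. Then some $g\in\mathcal L_k(\mathcal W)$ satisfies $\sup_{\mathcal X}|g-f|=O(\epsilon)$, where*

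$$k=O\Big(\frac{\epsilon^{-d_*/r}}{\ln(1/\epsilon)}+\frac1\epsilon\Big).$$

*For zero tolerance, the error with $k\ge2$ nodes is therefore $O\big((k\ln k)^{-r/d_*}+k^{-1}\big)$.*

*(b) Let $d_*\ge2$ be an integer and $\mathcal X=[0,1)^{d_*}\times\{0\}^{d-d_*}$. For every $k\ge2$, there is a smooth $M$-Lipschitz $f\in\mathcal H^r_M$ such that, for $X$ uniform on $\mathcal X$,*

$$\inf_{g\in\mathcal L_k(\mathbb R^d)}\mathbb E|g(X)-f(X)|=\Omega\big((k\ln k)^{-r/d_*}+k^{-1}\big).$$

*Proof.* See Sections 3.3 and 4.2. ∎

The class $\mathcal L_k(\mathbb R^d)$ is invariant under positive scaling and under adding a linear function. Hence the functions in (b) can be given a margin for any $\mathcal W$ whose convex hull has an interior point. Thus neither unbounded slopes nor a weaker error norm improves the rate in (a).

**Theorem 3.** *Consider (1) with $n\ge2$, where $f_*\in\mathcal H^r_M$ has margin $\eta$. There is an estimator $g_n\in\mathcal L_{k_n}(\mathcal W)$, computable in expected time polynomial in $n$, with*

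$$k_n=O\Big(\frac{n^{d_*/(2r+d_*)}}{\ln n}+n^{r/(2r+d_*)}\Big),$$

*such that for every $\gamma\in(0,1)$, with probability at least $1-\gamma$,*

$$\mathbb E_X\big[(g_n(X)-f_*(X))^2\big]=O\big(\gamma^{-2}n^{-2r/(2r+d_*)}\big),$$

*where $X$ is an independent covariate.*

*Proof.* See Section 3.4. ∎

For the uniform design of Theorem 2(b), this is the minimax rate for smoothness $r$ (Stone, 1982). By Theorem 2(b), no estimator attains it with networks of a smaller order of size.

### 2.3 Discussion of Cone Tracking and Its Guarantees

Theorem 1 has a converse for each individual function. Suppose that $g\in\mathcal L_k(\mathcal W)$ is within $2^{-i-2}$ of $f$ on $\mathcal U$. Clipping its intercepts to a sufficiently large fixed interval does not change it on $\mathcal U$. Evaluating it with $i+O(1)$ digits then gives a circuit satisfying (4) with $O(k(i+1)^2)$ gates. On $\mathcal U$, network size and Boolean circuit size thus agree up to logarithmic factors, a constant factor in the accuracy, and an additive $O(1/\epsilon)$.

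For $r=1$ and $d_*>1$, Theorem 2 improves the rate $k^{-1/d_*}$ of Balázs (2026). This is consistent with the lower bound of DeVore et al. (1989) cited there, which assumes a continuous choice of parameters. Our wiring depends discontinuously on $f$.

The constants are large, because Algorithm 1 uses $q^d$ colors. Unlike the estimator of Balázs (2026), ours assumes bounded covariates and knowledge of $r,d_*,M,\mathcal W,\eta$, and it is polynomial only for fixed $d$. It does not use $\mathcal X$ or the design distribution.

## 3 Analysis of Cone Tracking

We first bound the number of cones that matter at a point, and then show that the registers hold exactly these cones. Section 3.3 constructs circuits for smooth functions, and Section 3.4 treats regression.

### 3.1 Active Cones

Consider the setting of Theorem 1, and fix $x\in\mathcal X$ and $t\ge f(x)$. Call $c\in\mathcal G_i$ *active* if $\kappa_{j,[c]_j}(x)\ge t$ for all $j\le i$.

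**Lemma 4.** *For every $i\le m$ and $h=2^{-i}$:*

*(a) Each active $c\in\mathcal G_i$ satisfies $\eta\|x-c\|+t-f(x)\le(A+7)h$.*

*(b) Each color has at most one active point in $\mathcal G_i$.*

*(c) If $t=f(x)$, then $[x]_i$ is active.*

*Proof.* For near $c$, inequalities (5) and (3) give

$$\kappa_{i,c}(x)\le f(c)+\psi(x-c)+(A+6)h\le f(x)-\eta\|x-c\|+(A+7)h .$$

This proves (a) for active points that are near. We show by induction that all active points are near. At level $0$, this follows from $R\ge\sqrt d$. At level $i\ge1$, the parent of an active point is active, so by (a) it lies within $2\rho h$ of $x$. Its children lie within $(2\rho+\sqrt d)h=Rh$ of $x$.

By (a), two active points are at distance at most $2\rho h<qh$. Distinct points of the same color are at distance at least $qh$, which proves (b).

Finally, $c=[x]_i$ is near, and (3) implies $f(c)\ge f(x)-\Lambda\sqrt dh-h$. Hence (5) yields

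$$\kappa_{i,c}(x)\ge f(c)+\psi(x-c)+Ah\ge f(x)+(A-1-2\Lambda\sqrt d)h\ge f(x).$$

This holds at every level, which proves (c). ∎

### 3.2 Proof of the Simulation Theorem

*Proof of Theorem 1.* Fix $x\in\mathcal X$ and $t\ge f(x)$. We claim that register $(i,\chi)$ holds the active point of level $i$ and color $\chi$ if there is one, and is empty otherwise. This is true at level $0$, because $\bot$ is off.

Assume the claim at level $i-1$, and consider the candidate for $(\chi,e)$. If register $(i-1,\chi)$ is empty, then $z$ and $z'$ are off, so the candidate is empty. Otherwise the register holds an active point $c'$, and $z$ is on. The extended address then represents $c\doteq c'+2^{-i}e$, and the dual-rail copies represent the numbers $\beta_{i,w}(c)$. Thus $z'$ is on exactly when $\kappa_{i,c}(x)\ge t$. The candidate holds $c$ if $c$ is active, and is empty otherwise.

Every active point of level $i$ arises from exactly one candidate, and its color is $2\chi+e\bmod q$. By Lemma 4(b), at most one of the candidates merged into a register is nonempty. This proves the claim.

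Consequently, for every $t\ge f(x)$, we have $g(x)\ge t$ exactly when level $m$ has an active point. Lemma 4(c) gives $g(x)\ge f(x)$. Lemma 4(a) with $t=g(x)$ gives $g(x)\le f(x)+(A+7)2^{-m}$.

Level $i$ has $(2q)^d=O(1)$ candidates, each using $O(S_i+(i+1)^2+2^i)$ nodes. Summing over $i$ bounds the size. ∎

The proof also shows that $g=\max_{c\in\mathcal G_m}\min_{i\le m}\kappa_{i,[c]_i}$ on $\mathcal X$. The network therefore evaluates a max-min-affine function with $2^{dm}$ terms exactly, without listing its terms.

### 3.3 Boolean Circuits for Smooth Functions

We use the theorem of Lupanov (1958): every function $\{0,1\}^\ell\to\{0,1\}$ has a circuit with $O(2^\ell/\ell)$ gates, constructible in time polynomial in $2^\ell$. Its extension to partial functions goes back to Sholomov (1969). We prove the form that we need.

**Lemma 5.** *Every Boolean function on a set of at most $N\ge2$ strings of length $b$ has an extension computed by $O(N/\ln N+b^3)$ gates.*

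*Proof.* Proceed in rounds. If $N'$ strings remain, choose $\ell$ with $4N'\le2^\ell<8N'$, and hash them by a uniformly random linear map $\mathbb F_2^b\to\mathbb F_2^\ell$. Each string collides with another with probability at most $1/4$. So, with probability at least $1/2$, at most half of them collide. Fix such a map.

Two Lupanov circuits on the hash value record whether the bucket contains exactly one remaining string and, if so, its function value. Pass the colliding strings to the next round. The circuit returns the value from the first round that reports a singleton bucket. The tables cost $O(N/\ln N)$ gates in total, and each of the at most $b+1$ hash maps costs $O(b^2)$. ∎

The next lemma uses the predictive coding idea of Kolmogorov and Tikhomirov (1959). The circuit complexity of smooth functions was studied as early as Ofman (1963).

**Lemma 6.** *For $f\in\mathcal H^r_M$, there are circuits satisfying (4) with $S_i=O\big(2^{id_*/r}/(i+1)\big)$.*

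*Proof.* On $Q=c+2^{-j}\mathcal U$, write $P_Q$ in the local coordinates $2^j(x-c)$. Round its coefficients to multiples of $\delta_j\doteq2^{-\lceil jr\rceil}$ to obtain $\hat P_Q$. Then $|f-\hat P_Q|\le C\delta_j$ on $Q$ for a constant $C$.

Let $Q'$ be the parent of $Q$. Expand $\hat P_{Q'}$ in the local coordinates of $Q$, and round to multiples of $\delta_j$. The result is within $O(\delta_j)$ of $\hat P_Q$ on $Q$. By equivalence of norms on polynomials of bounded degree, their coefficient vectors differ by $\delta_j$ times a bounded integer vector. Thus $O(1)$ correction bits determine $\hat P_Q$ from $\hat P_{Q'}$.

Let $J$ be the least level with $C\delta_J\le2^{-i-1}$, so that $J=i/r+O(1)\le i+O(1)$. Circuit $B_i$ reconstructs $\hat P_Q$ along the cubes of levels $0,\ldots,J$ containing its input. It evaluates the last polynomial and rounds to the nearest multiple of $2^{-i}$, which gives (4).

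For $j\le J$, the cubes containing near points lie within $O(2^{-j})$ of $\mathcal X$, so there are $O(2^{jd_*})$ of them. By Lemma 5, their correction bits require $O(2^{jd_*}/(j+1)+j^3)$ gates. The arithmetic needs a number of gates polynomial in $i+1$. Summing over $j\le J$ proves the claim. ∎

*Proof of Theorem 2(a).* Choose $m$ with $\epsilon\le2^{-m}<2\epsilon$, and combine Theorem 1 with Lemma 6. ∎

### 3.4 Proof of the Minimax Rate

*Proof of Theorem 3.* Choose an integer $J\ge1$ with $2^J=\Theta(n^{1/(2r+d_*)})$, and set $m\doteq\lceil Jr\rceil$. Introduce one polynomial $P_Q$ of degree less than $r$ for each dyadic cube of level at most $J$. Let $f$ be the function given by the polynomials of level $J$. Impose two families of linear constraints:

- For $Q$ of level $j$ with parent $Q'$, the coefficients of $P_Q-P_{Q'}$ in the local coordinates of $Q$ are at most $C_02^{-jr}$ in magnitude. At level $0$, we take $P_{Q'}=0$.
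- Inequality (3) holds for all $x,y\in\mathcal G_m$ with $\delta=2M2^{-Jr}$.

The feasible functions form a compact convex set $\mathcal F$. For a large enough constant $C_0$, the polynomials of $f_*$ are feasible, so $\mathcal F$ contains a function uniformly within $M2^{-Jr}$ of $f_*$. Let $\tilde f$ minimize the empirical squared loss over $\mathcal F$. This is a convex quadratic program of polynomial size.

Summing the first constraints over the levels gives $\mathcal F\subseteq\mathcal H^r_{M'}$ for a constant $M'$. Inside each cube of level $J$, the gradient of $f\in\mathcal F$ is zero if $r=1$, and is $O(\sum_j2^{j(1-r)})=O(1)$ if $r>1$. Hence $|f(x)-f([x]_m)|=O(2^{-m})$, and (3) holds on all of $\mathcal U$ with tolerance $O(2^{-Jr})$.

We may assume that $n$ is large. Theorem 2(a) then converts $\tilde f$ into a network $g_n$ of the stated size, with $\sup_{\mathcal X}|g_n-\tilde f|=O(2^{-Jr})$. All steps of this conversion take expected polynomial time.

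It remains to bound the error of $\tilde f$, for which we use a standard localization argument (Koltchinskii, 2006). Let $\|\cdot\|_*$ be the $L_2$ norm of the design, and let $\bar f$ be the projection of $f_*$ onto $\mathcal F$ in this norm. For $u\in\mathcal F-\bar f$, define the excess loss $\ell_u\doteq u(X)^2-2u(X)(Y-\bar f(X))$. The projection property gives $\mathbb E\ell_u\ge\|u\|_*^2$. With $\mathbb E_n$ denoting the sample average, set

$$Z(s)\doteq\sup\big\{(\mathbb E-\mathbb E_n)\ell_u:\ u\in\mathcal F-\bar f,\ \|u\|_*\le s\big\}\ge0.$$

The restrictions of $\mathcal F$ to $\mathcal X$ span a space of dimension $D=O(2^{Jd_*})$. Expand $u$ in an orthonormal basis of this space and apply the Cauchy-Schwarz inequality. Since $\mathbb E[(Y-\bar f(X))^2|X]=O(1)$, the linear term of $\ell_u$ contributes $O(s\sqrt{D/n})$ to $\mathbb EZ(s)$. The functions $u$ are uniformly bounded, so symmetrization and contraction give the same bound for the quadratic term.

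If $\|\tilde f-\bar f\|_*>s$, rescale $\tilde f-\bar f$ to a function $u$ of norm $s$. Convexity gives $\mathbb E_n\ell_u\le0$, and so $Z(s)\ge s^2$. By Markov's inequality, this has probability at most $\gamma$ for some $s=O(\gamma^{-1}\sqrt{D/n})$. The theorem follows because $\sqrt{D/n}$ and $\|\bar f-f_*\|_*$ are both $O(2^{-Jr})$. ∎

## 4 Lower Bounds on Approximation Rates

By restricting to a coordinate subspace, we may take $d=d_*$ and $\mathcal X=\mathcal U$. Fix a smooth $\varphi$ with compact support in $(0,1)^d$ that equals $1$ on $[1/4,3/4]^d$. Divide $\mathcal U$ into $N=h^{-d}$ cubes with lower corners $c_j$, and define

$$f_\omega(x)\doteq a_0h^r\sum_{j=1}^N\omega_j\,\varphi\big((x-c_j)/h\big),\qquad\omega\in\{-1,1\}^N .$$

For a small constant $a_0>0$, these functions are $M$-Lipschitz and belong to $\mathcal H^r_M$.

### 4.1 Max-min-affine Functions

Max-min-affine functions with $k$ outer terms are maxima of $k$ concave functions. So are differences of two max-affine functions with $k$ pieces each. The next result shows that additional levels are needed to obtain Theorem 2(a).

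**Lemma 7.** *The worst-case uniform error of maxima of $k$ concave functions over the smooth $M$-Lipschitz members of $\mathcal H^r_M$ is $\Omega(k^{-\min\{r,2\}/d})$.*

*Proof.* Suppose the error for $\|x\|^2$ is $\epsilon$. If one concave term attains the maximum at both $x$ and $y$, then evaluating it at their midpoint gives $\|x-y\|^2\le8\epsilon$. Comparing volumes yields $\epsilon=\Omega(k^{-2/d})$, and a fixed multiple of $\|x\|^2$ lies in the class.

Next, take $f_\omega$ with all signs positive and $k<N=O(k)$. One concave term attains the maximum at two cube centers. If the error were below $a_0h^r/2$, this term would exceed $a_0h^r/2$ on the segment joining them. That is impossible, because $f_\omega$ vanishes somewhere on the segment. ∎

### 4.2 Networks of Arbitrary Depth

*Proof of Theorem 2(b).* Let $f(x)\doteq a_0(x_1^2+x_2^2)$, decreasing $a_0$ if necessary, and let $g$ have mean absolute error $\epsilon$. For each leaf $a$ and fixed $x_3,\ldots,x_d$, the set $\{|f-a|\le2\epsilon\}$ lies in a disc or annulus of area at most $4\pi\epsilon/a_0$. By Markov's inequality, $|g-f|\le2\epsilon$ on half of the cube. Since $g$ always equals one of its leaves, $\epsilon\ge a_0/(8\pi k)$.

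For the other term, fix $y\in h[1/4,3/4]^d$, and record which of the $N$ points $c_j+y$ satisfy $g\ge0$. By the Sauer-Shelah lemma, a leaf has at most $(N+1)^{d+1}$ such patterns. Any other node is specified in at most $2k^2$ ways. Hence the number of patterns is at most

$$\big(2k^2+(N+1)^{d+1}\big)^k<\tfrac12e^{N/8}$$

for a suitable $N=\Theta(k\ln k)$.

A Hamming ball of radius $N/4$ contains at most $2^Ne^{-N/8}$ sign vectors. Thus, for any assignment of networks $g_\omega$ to the functions $f_\omega$, the number of wrong signs is at least $N/8$ on average over $\omega$. Each wrong sign gives an error of at least $a_0h^r$. Integrating over $y$, some $f_\omega$ has mean absolute error at least $2^{-d-3}a_0h^r=\Omega((k\ln k)^{-r/d})$. ∎

## 5 Variants of Cone Tracking

Theorem 1 keeps the margin and the dimension fixed. We now show that both conditions matter.

### 5.1 Vanishing Margin

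The Euclidean norm is one of the features used by Balázs (2026), and it has very small Boolean circuits. Yet preserving its Lipschitz constant exactly takes $\Theta(\epsilon^{-(d-1)/2})$ nodes.

**Theorem 8.** *Let $d\ge3$, $\epsilon\in(0,1/2]$, and $\eta\in[0,1]$. Consider networks with slopes of norm at most $1+\eta$ that approximate $\|x\|$ within $\epsilon$ on the unit ball. Their smallest size is*

$$\Theta\big(\epsilon^{-1}(\eta+\epsilon)^{-(d-3)/2}\big),$$

*with constants depending only on $d$.*

*Proof.* Let $\tau\doteq\eta+\epsilon$.

*Lower bound.* For any $x,y$, some leaf $a$ satisfies $a(x)\ge g(x)$ and $a(y)\le g(y)$. To find it, descend from the output as in Karchmer and Wigderson (1990). At a maximum, follow the input that is larger at $x$. At a minimum, follow the input that is smaller at $y$.

Take $1/2\le\|x\|\le1$, $\theta\doteq x/\|x\|$, $\ell\doteq\epsilon/(2\tau)$, and $y\doteq x-\ell\theta$. The slope $w$ of the resulting leaf satisfies $\ell w^\top\theta\ge\ell-2\epsilon$. Therefore,

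$$\|w-\theta\|^2\le(1+\eta)^2-2(1-4\tau)+1\le11\tau,\qquad -\epsilon\le a(x)-\|x\|\le\epsilon+\eta\ell\le2\epsilon .$$

Fix a leaf, and write $x=(x_1,x')$ with the first axis parallel to $w$ (any axis if $w=0$). For fixed $x_1$, these inequalities confine $\|x'\|^2$ to an interval of length $O(\epsilon)$ inside $[0,11\tau]$. Since $d\ge3$, the leaf serves a set of volume $O(\epsilon\tau^{(d-3)/2})$. These sets cover the shell, which proves the lower bound.

*Upper bound.* Fix a unit vector $\theta$ as the first axis, and write $x=(s,\sqrt\tau y)$. Define $\phi(s,y)\doteq(\|x\|-s)/\tau$ and $F\doteq\min\{\phi,s\}$. Then $F=s$ outside the cone $\{s>0,\ \|y\|^2<(2+\tau)s^2\}$. Inside it, $F$ is the root in $[0,s]$ of

$$\tau F^2+2sF=\|y\|^2 .$$

Implicit differentiation gives $|\partial_sF|\le1$, $\|\nabla_yF\|\le2$, and $|\partial_\tau F|\le s/2$ there. Hence $F$ is $3$-Lipschitz. After rounding $\tau$, bisection computes $i$ digits of $F$ on $[-2,2]^d$ with a number of gates polynomial in $i$, uniformly in $\tau$. Theorem 1, rescaled to this box, gives a network $\hat F$ with error $\epsilon/\tau$, bounded slopes, and $O(\tau/\epsilon)$ nodes.

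Set $g_\theta\doteq s+\tau\min\{\hat F,s\}$. This is a network of the same order of size, because positive scaling and adding $s$ can be applied to the leaves. Its slopes in $x$ have the form $(1+O(\tau),O(\sqrt\tau))$, so their norm is at most $1+O(\tau)$.

On the unit ball, $g_\theta\le\|x\|+\epsilon$. This follows from $\hat F\le\phi+\epsilon/\tau$ inside the box, and from $s\le\phi$ outside it. Moreover, $g_\theta\ge\|x\|-\epsilon$ whenever $\|x\|\le(1+\tau)\theta^\top x$. A net of $O(\tau^{-(d-1)/2})$ directions ensures this for every $x$, so $\max_\theta g_\theta$ has the required error and size.

Finally, run the construction with $\tau$ and $\epsilon$ divided by a large constant, so that the slopes are at most $1+\tau/4$ and the error is at most $\epsilon/4$. Dividing the result by $1+\epsilon/4$ gives slopes at most $1+\eta$ and error at most $\epsilon$. ∎

### 5.2 High Dimension

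In this section all constants are absolute, and Lipschitz constants refer to $\|\cdot\|_\infty$. By (2), slopes with $\|w\|_1\le L$ certify the constant $L$. Part (a) below uses shifted grids in the manner of Chan (1998). Part (b) transfers a monotone circuit lower bound, as Ikenmeyer et al. (2019) did for hazard-free circuits. Zhang et al. (2022) give related Boolean obstructions for $1$-Lipschitz networks.

**Theorem 9.** *(a) Let $f:\mathcal U\to[-1,1]$ be $1$-Lipschitz, and let (4) hold on all of $\mathcal G_i$ for $i\le m$. Then some network with $\|w\|_1\le36d$ and $d^{O(1)}\cdot O(2^m+\sum_iS_i)$ nodes satisfies $0\le g-f\le4\cdot2^{-m}$ on $\mathcal U$.*

*(b) There are $c>0$ and polynomial-time computable $1$-Lipschitz functions $f_d:[0,1]^d\to[0,1]$ with the following property for large $d$. If $L+6\epsilon<3$, then every network with $\|w\|_1\le L$ and uniform error at most $\epsilon$ has at least $\exp(d^c)$ nodes.*

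*Proof.* (a) Let $q$ be a power of two in $(d,2d]$, and set $L\doteq18q$. The cubes of level $i$ and color $\chi\in\{0,\ldots,q-1\}$ are

$$h\big(u+(\chi/q)\mathbf 1+(0,1)^d\big),\qquad u\in\mathbb Z^d,\quad h=2^{-i}.$$

Each coordinate of $x$ is closer than $h/(2q)$ to the boundaries of at most one color. So, for some color, $x$ lies at depth at least $h/(2q)$ in a cube. Applying $B_i$ to $h(u+\mathbf 1)$, with coordinates capped at $1-h$, gives a *value* of the cube that is within $2h$ of $f$ on its intersection with $\mathcal U$.

For $t\ge f(x)$, we maintain that each register is empty or holds the cube of its level and color containing $x$. Suppose that a register of level $i-1$ holds a cube with value $b$, so that $|b-f(x)|\le4h$. At level $0$, use the parent $\mathcal U$, the value $B_0(0)$, and the constant leaf $1$ as the flag.

For each new color and each coordinate $j$, at most three grid intervals $(\alpha,\alpha+h)$ meet the corresponding side of the parent. Compute them from the address, and use selectors to test whether

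$$\min\{b-5h+L(x_j-\alpha),\ b-5h+L(\alpha+h-x_j)\}\ge t .$$

Since $f(x)-9h\le b-5h<t$, the test passes only if the interval contains $x_j$. It does pass if $t=f(x)$ and $x_j$ has depth at least $h/(2q)$ in the interval.

Take the minimum of each test with the address nodes of its interval, and then the nodewise maximum over the three intervals. The candidate flag requires the parent flag and one passing test in every coordinate. As in Algorithm 1, take its minimum with all address nodes. Nonempty candidates of the same color hold the same cube, so their nodewise maximum preserves the invariant. For $t=f(x)$, some register is nonempty at every level.

For each register of level $m$, with cube value $b$, use a selector with constant leaves for $b+2\cdot2^{-m}$, and take its minimum with the flag. The maximum of these nodes is on for $t=f(x)$ and off for $t>f(x)+4\cdot2^{-m}$. All intercepts at level $i$ are multiples of $h$ of magnitude $O(d)$. Thus level $i$ uses $O(d^3)$ selectors of size $O(d2^i)$, and the size bound follows.

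(b) We use two published results. Tardos (1988) constructed polynomial-time monotone functions $F_d:\{0,1\}^d\to\{0,1\}$ whose monotone circuits need $\exp(d^{c'})$ gates, for some $c'>0$ and all large $d$. Beimel and Weinreb (2006) showed that every linear threshold function with nonnegative weights has a monotone circuit of size $d^{O(1)}$.

Let $f_d(x)$ be the largest $t$ for which $F_d$ accepts the indicator vector of $\{j:x_j\ge t\}$. This is a maximum of minima of coordinates, so it is $1$-Lipschitz. It is computed by $d$ evaluations of $F_d$.

For $a,b\in\{0,1\}^d$, set $x(a)\doteq(\mathbf 1+2a)/3$ and $y(b)\doteq2b/3$. Then $F_d(a)=1$ implies $f_d(x(a))=1$, and $F_d(b)=0$ implies $f_d(y(b))=0$. For each node $v$, define

$$\mathcal A_v\doteq\{a:v(x(a))\ge1-\epsilon\},\qquad\mathcal B_v\doteq\{b:v(y(b))\le\epsilon\}.$$

Let $v$ be a leaf with slope $w$, and let $w_+$ be the positive part of $w$. For $a\in\mathcal A_v$ and $b\in\mathcal B_v$,

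$$1-2\epsilon\le\frac13\sum_jw_j\big(1+2(a_j-b_j)\big)\le\frac L3+\frac23\,w_+^\top(a-b).$$

Hence $w_+^\top a>w_+^\top b$. A threshold function with weights $w_+$, or a constant if one set is empty, therefore accepts $\mathcal A_v$ and rejects $\mathcal B_v$.

Replace each leaf by a monotone circuit for this function, each maximum by OR, and each minimum by AND. By induction, the gate replacing any node $v$ accepts $\mathcal A_v$ and rejects $\mathcal B_v$. The output gate thus computes $F_d$ with $kd^{O(1)}$ gates, which proves the claim for any $c<c'$. ∎

## 6 Conclusions

Reusing intermediate maxima and minima removes the second-order limit of max-min-affine approximation and keeps its Lipschitz certificate. With any fixed slope margin, the optimal error has order $(k\ln k)^{-r/d_*}+k^{-1}$, and networks of the smallest possible order of size attain the minimax regression rate.

Two questions remain open. With zero margin, we know the exact size for the Euclidean norm, but not for entire Hölder classes. In high dimension, the smallest inflation of the Lipschitz constant that permits a polynomial conversion lies between $3$ and $36d$.
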